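\documentclass{article}

\usepackage{fullpage}
\usepackage[utf8]{inputenc}
\usepackage[T1]{fontenc}
\usepackage{amssymb,amsthm,amsmath}
\usepackage{booktabs}
\usepackage{tikz}
\usepackage{float}
\usepackage{hyperref}

\newcommand{\R}{\mathbb{R}}
\newcommand{\Vol}{\operatorname{Vol}}

\newtheorem{thm}{Theorem}[section]
\newtheorem{prop}[thm]{Proposition}

\title{Universal approximation by one-neuron ResNet has a one-page proof}
\author{Claude}
\date{Autonomous unpublished manuscript}

\begin{document}
\maketitle

\begin{abstract}
Lin and Jegelka proved that residual networks with a single ReLU neuron per block, and no coordinates beyond those of the input, approximate every function in $L^1(\R^d)$. We give a one-page proof of this theorem, for the same architecture and on the whole space. It rests on one observation: a one-dimensional ResNet can take any prescribed constant values on finitely many disjoint closed intervals. Applying the observation twice gives an explicit approximant in every dimension. The trapezoid functions, the analysis of their level sets and the induction on the dimension in the original proof are no longer needed.
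\end{abstract}

\section{Introduction}
A basic question about any neural network architecture is which functions it can approximate. For one hidden layer of unlimited width, the answer is classical: all continuous functions on compact sets \cite{cybenko,hornik}. When the width is limited and the depth is free, there is a threshold. Fully connected ReLU networks on $\R^d$ are not universal at width $d$ \cite{lu,hanin}, and they become universal at width $d+1$ \cite{hanin,park}. The usual constructions keep a partial result in the additional coordinate while the other coordinates remember the input.

Lin and Jegelka \cite{lin} discovered that a residual network (ResNet, \cite{he}) can do without this coordinate. With a state of dimension $d$ and one neuron in each block, it approximates every function in $L^1(\R^d)$. Their proof consists of three inductions. The first builds a row of trapezoids of increasing heights, the second corrects the heights, and the third raises the dimension.

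Later work has developed the result in other directions. Liu, Liang and Chen \cite{liu} obtain approximation rates for ResNets of constant width. Continuous-time analogues on bounded sets are proved in \cite{li,ruiz}. Zhou, Zhou and Yang \cite{zhou} treat one-neuron blocks with vector outputs and many activation functions. They simulate fully connected layers and appeal to a theorem of Cai \cite{cai}, which for $d\geq 2$ relies on approximation by flows of differential equations. Their error is measured on compact sets, whereas the theorem of \cite{lin} also requires control of the network at infinity. We know of no earlier proof of that full statement that is simpler than the original, which suggests a question:

\medskip
\textit{Can the approximating ResNet be written down directly, on all of $\R^d$ and for all $d$ at once?}
\medskip

\textbf{Contributions.} We show that one may take
\begin{equation}\label{eq:R}
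  R(x)=g\bigl(q(x_1)+n\,q(x_2)+\cdots+n^{d-1}q(x_d)\bigr),
\end{equation}
where $q$ and $g$ are one-dimensional ResNets supplied by the same elementary proposition. The only outside result we use is the density of compactly supported continuous functions in $L^1(\R^d)$.

The pattern of \eqref{eq:R}, in which the coordinates are quantized, packed into one number and looked up in a table, is the coding scheme of Park, Yun, Lee and Shin \cite{park} for fully connected networks of width $d+1$. It also appears in \cite{hernandez}, and its shape goes back to Kolmogorov's superpositions \cite{kolmogorov}. The move from which we build $q$ and $g$ is the value adjustment of \cite{lin}, preceded by a cut-off. Our contribution is to notice that this move works directly on the input variable, half-lines included. It then provides the quantizer, the table and the vanishing at infinity, with no additional coordinate.

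The architecture is exactly that of \cite{lin}. Write $[t]_+=\max\{t,0\}$. A \emph{block} on $\R^d$ is a map
\begin{equation*}
  x\mapsto x+V[Ux+u]_+,\qquad U\in\R^{1\times d},\quad V\in\R^{d\times 1},\quad u\in\R.
\end{equation*}
A \emph{ResNet} is a composition of finitely many blocks, followed by a linear map $\mathcal{L}:\R^d\to\R$. We call a composition of finitely many blocks on $\R$ a \emph{chain}. Chains are continuous.

\section{A motivating example}\label{sec:example}
This section explains the idea; the proof in Section~\ref{sec:main} does not depend on it. Suppose that we want a quantizer with the values $0,1,2$ on the intervals $[3,4]$, $[5,6]$, $[7,8]$. The obvious candidate is a monotone staircase, but no chain computes one, because of the middle step.

\begin{prop}\label{prop:staircase}
Let $a<b$ and $y$ be real numbers. No chain is smaller than $y$ on $(-\infty,a)$, equal to $y$ on $[a,b]$ and larger than $y$ on $(b,\infty)$.
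\end{prop}

The reason, detailed in Appendix~\ref{app:staircase}, is that a block can flatten only an end of the line. So we let each interval take its turn at the end. We collapse the rightmost interval to a point, move this point to its target, and repeat:
\begin{center}
\begin{tabular}{llccc}
\toprule
 & block applied & \multicolumn{3}{c}{images of the three intervals}\\
\midrule
start    &              & $[3,4]$ & $[5,6]$ & $[7,8]$\\
collapse & $t-[t-7]_+$  & $[3,4]$ & $[5,6]$ & $\{7\}$\\
move     & $t-5[t-6]_+$ & $[3,4]$ & $[5,6]$ & $\{2\}$\\
collapse & $t-[t-5]_+$  & $[3,4]$ & $\{5\}$ & $\{2\}$\\
move     & $t-4[t-4]_+$ & $[3,4]$ & $\{1\}$ & $\{2\}$\\
collapse & $t-[t-3]_+$  & $\{3\}$ & $\{1\}$ & $\{2\}$\\
move     & $t-3[t-2]_+$ & $\{0\}$ & $\{1\}$ & $\{2\}$\\
\bottomrule
\end{tabular}
\end{center}
No neuron is active at the targets, so an interval that has been moved stays where it is. The resulting function oscillates between the intervals. This will do no harm, because we can make the gaps as short as we like.

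\section{Universal approximation theorem}\label{sec:main}

\begin{thm}[\textbf{Lin and Jegelka} {\cite[Theorem 3.1]{lin}}]\label{thm:main}
Let $d\geq1$, $f\in L^1(\R^d)$ and $\epsilon>0$. Then some ResNet $R$ on $\R^d$, with one ReLU neuron per block, satisfies
\begin{equation*}
  \int_{\R^d}|f(x)-R(x)|\,dx\leq\epsilon.
\end{equation*}
\end{thm}

\paragraph{Outline of the proof.} We first carry out the example for arbitrary intervals and values. We then number the cells of a grid in base $n$. In \eqref{eq:R}, the chain $q$ reads the digits of a cell's number, and the chain $g$ returns the value wanted on that cell. A coordinate outside the grid receives a digit so large that the sum exceeds every cell number, and there $g$ is zero.

\paragraph{The one-dimensional step.} For any real $a$, the following maps are blocks on $\R$:
\begin{equation*}
  t+a=t+a[0\cdot t+1]_+,\qquad \max\{t,a\}=t+[a-t]_+,\qquad \min\{t,a\}=t-[t-a]_+.
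\end{equation*}

\begin{prop}[\textbf{Prescribed values}]\label{prop:values}
Let $J_1,\dots,J_m\subset\R$ be pairwise disjoint nonempty closed intervals, where single points and half-lines are allowed, and let $y_1,\dots,y_m\in\R$. Then there is a chain that equals $y_k$ on $J_k$ for every $k$.
\end{prop}

\begin{proof}
Number the intervals from left to right. Let $a_k=\min J_k$; if $J_1$ has no minimum, let $a_1$ be any of its points. Choose $c_k<a_k$ to the right of $J_1,\dots,J_{k-1}$, so that $c_1<\cdots<c_m$. A last block can add any constant, so we may assume that $y_k\leq c_1$ for all $k$.

Let $G_k$ be the block $t\mapsto\min\{t,a_k\}$ followed by the block $t\mapsto t+\frac{y_k-a_k}{a_k-c_k}[t-c_k]_+$. Then (Figure~\ref{fig:gate})
\begin{equation*}
  G_k(t)=t\quad\text{for } t\leq c_k,\qquad\qquad G_k(t)=y_k\quad\text{for } t\geq a_k.
\end{equation*}
The required chain is $t\mapsto(G_1\circ\cdots\circ G_m)(\max\{t,a_1\})$. Indeed, if $t\in J_k$, then $\max\{t,a_1\}$ lies in $J_k\cap[a_k,\infty)$. This point is fixed by $G_m,\dots,G_{k+1}$ and sent to $y_k$ by $G_k$. Since $y_k\leq c_1$, the remaining maps $G_{k-1},\dots,G_1$ fix $y_k$.
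\end{proof}

\begin{figure}[H]
\centering
\begin{tikzpicture}[scale=0.85]
  \draw[->] (-0.6,0) -- (5.4,0) node[right] {$t$};
  \draw[->] (0,-0.6) -- (0,2.6) node[left] {$G_k$};
  \draw[blue,thick] (-0.5,-0.5) -- (2.2,2.2) -- (2.9,0.8) -- (5.2,0.8);
  \draw[dashed] (2.2,2.2) -- (2.2,0) node[below] {$c_k$};
  \draw[dashed] (2.9,0.8) -- (2.9,0) node[below] {$a_k$};
  \draw[dashed] (2.9,0.8) -- (0,0.8) node[left] {$y_k$};
\end{tikzpicture}
\caption{Two blocks fix $(-\infty,c_k]$ pointwise and send all of $[a_k,\infty)$ to $y_k$.}\label{fig:gate}
\end{figure}

\paragraph{Extension to all dimensions.} The theorem follows from two uses of Proposition~\ref{prop:values}.

\begin{proof}[Proof of Theorem~\ref{thm:main}]
\emph{The grid.} For $A>0$ and $n\geq2$, cut $(-A,A)$ at equally spaced points into open intervals $I_0,\dots,I_{n-1}$, and put $Q=(-A,A)^d$ and $N=n^d$. Give the cell $I_{k_1}\times\cdots\times I_{k_d}$ the number $k_1+nk_2+\cdots+n^{d-1}k_d$. Each of $0,\dots,N-1$ is the number of exactly one cell. Compactly supported continuous functions are dense in $L^1(\R^d)$ and are uniformly continuous. Hence we can choose $A$, $n$ and a function $h$, equal to a constant $h_j$ on cell number $j$ and to zero off the cells, such that $\|f-h\|_1\leq\epsilon/2$.

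\emph{The two chains.} Proposition~\ref{prop:values} gives a chain $g$ with
\begin{equation*}
  g(j)=h_j\quad(j=0,\dots,N-1),\qquad\qquad g=0\quad\text{on }[N,\infty).
\end{equation*}
By continuity, $B=\sup_{t\geq0}|g(t)|$ is finite. Next let $0<\delta<1$, and choose closed intervals $I_k^\delta\subset I_k$ of length $(1-\delta)|I_k|$. Proposition~\ref{prop:values} gives a chain $q$ with
\begin{equation*}
  q=k\quad\text{on } I_k^\delta\quad(k=0,\dots,n-1),\qquad\qquad q=N\quad\text{on }(-\infty,-A]\text{ and on }[A,\infty).
\end{equation*}
After appending the block $\max\{t,0\}$, we also have $q\geq0$ everywhere.

\emph{The network.} Put $s(x)=\sum_{i=1}^d n^{i-1}q(x_i)$ and $R=g\circ s$. To see that $R$ is a ResNet, note that a chain can be run on coordinate $i$ alone, by taking every $U^\top$ and $V$ to be a multiple of the $i$-th basis vector. Run $q$ on each coordinate in turn. All coordinates are now nonnegative, so the blocks $x_1\leftarrow x_1+n^{i-1}[x_i]_+$ for $i=2,\dots,d$ leave the value of $s$ in the first coordinate. Run $g$ on that coordinate and let $\mathcal{L}$ output it.

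\emph{The error.} If $x\notin Q$, then $q(x_i)=N$ for some $i$, so $s(x)\geq N$ and $R(x)=0=h(x)$. If $x\in I_{k_1}^\delta\times\cdots\times I_{k_d}^\delta$, then $s(x)$ is the number of the cell containing $x$, and again $R(x)=h(x)$. The remaining points have measure $(1-(1-\delta)^d)\Vol(Q)$. There $|R-h|\leq2B$, since both functions take their values in $g([0,\infty))$. Therefore
\begin{equation*}
  \|f-R\|_1\leq\frac{\epsilon}{2}+2B\bigl(1-(1-\delta)^d\bigr)\Vol(Q).
\end{equation*}
As $B$ and $Q$ were fixed before $\delta$, the right side is at most $\epsilon$ for small $\delta$.
\end{proof}

\paragraph{Number of blocks.} Proposition~\ref{prop:values} uses at most $2m+2$ blocks. Thus $g$ takes at most $2N+4$ blocks, each of the $d$ copies of $q$ at most $2n+7$, and the summation $d-1$. The total is at most $2n^d+d(2n+8)+3$ for every $\delta$. As in \cite{lin}, the depth is linear in the number of cells.

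\section{Discussion and concluding remarks}

\paragraph{Where does the simplification come from?} Each of the three inductions in Appendices B and C of \cite{lin} is either removed or reduced to a direct check.
\begin{itemize}
\item The first builds increasing trapezoids and maintains five conditions, in order to place different intervals at different heights. But the identity map already places disjoint intervals at different heights. It only fails to be constant on them, and one cut-off repairs this when an interval's turn comes. No trapezoid has to be built.
\item The second adjusts the heights and maintains four conditions, including a bound on the whole line. What remains of it is the last paragraph of the proof of Proposition~\ref{prop:values}, which follows a single point. We never track a chain between its intervals: $g$ is fixed before the gaps are chosen, so its continuity gives the one bound we need.
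\item The third runs over the dimension. At each step it adds two grid indicator functions with tuned heights, finds a threshold separating the cells from the exterior, cuts, shifts and adjusts again. Here one sum in base $n$ separates all the cells, and the digit $N$ accounts for the entire exterior.
\end{itemize}

\paragraph{What is inherited?} The three elementary blocks, the assignment of values from the top down, and the way chains are run on separate coordinates and then added all occur in \cite{lin}. They were verified above where they are used. Besides the coding scheme, the idea of reserving a code for the exterior of a cube is in \cite{park}. Compressing cells to points and steering the points to targets is also the strategy of \cite{ruiz} for neural differential equations and of \cite{kim} for narrow fully connected networks, in both cases on bounded sets.

\paragraph{Other norms.} The network agrees exactly with $h$ outside a set of arbitrarily small measure, and $|R-h|\leq2B$ on that set. The same proof therefore gives approximation in $L^p(\R^d)$ for every $1\leq p<\infty$.

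\appendix

\section{Proof of Proposition~\ref{prop:staircase}}\label{app:staircase}
This proposition serves only as motivation and is not used for Theorem~\ref{thm:main}.

\begin{proof}
Suppose that $\varphi$ is such a chain. Let $\psi$ be the shortest initial part of it that is constant on $[a,b]$, with value $z$. The last block of $\psi$ is constant on an interval of positive length. A block on $\R$ has at most two affine pieces, one of which has slope one, and it is the identity on a half-line unless it is a translation. So this last block is $\min\{t,z\}$ or $\max\{t,z\}$, and $\psi-z$ does not change sign.

Since $\varphi$ is a function of $\psi$, neither $\psi(a-1)$ nor $\psi(b+1)$ equals $z$. Both therefore lie strictly on the same side of $z$. The intermediate value theorem gives $t_1\in(a-1,a)$ and $t_2\in(b,b+1)$ with $\psi(t_1)=\psi(t_2)$. Then $\varphi(t_1)=\varphi(t_2)$, which contradicts $\varphi(t_1)<y<\varphi(t_2)$.
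\end{proof}

\end{document}
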